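# Optimal Dependence on the Number of Sniffers in Sequential Channel Assignment with Switching Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the assignment of $p$ sniffers to $K$ channels when user activity and the reception graph are unknown and each reassignment has a cost. Le, Szepesvári and Zheng bounded the regret over $n$ slots by a $\log n$ term plus a $\log\log n$ term, with both coefficients at least of order $K2^p$. We reduce these coefficients to $O(Kp^2/\Delta)$ and $O(Kp)$, where $\Delta$ is the smallest gap. The first is optimal up to a universal constant when $p\ge 2K$, and the second is optimal up to a logarithmic factor. Our policy recognizes users across slots. When that is impossible, we obtain the $\log n$ coefficient $O(Kp^2\min\{(4/3)^p/\Delta,\ p/\Delta^2\})$. In this setting we prove that a bound proportional to $1/\Delta$ must have base at least $5/4$, and that a bound subexponential in $p$ must have exponent at least $2$ in $1/\Delta$.**

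***Index Terms*—Network monitoring, sequential learning, switching costs, lower bounds.**

## I. Introduction

A passive monitoring system records wireless traffic with a few receivers, called *sniffers*, each tuned to one channel at a time. The operator wants to hear as many distinct users as possible. Nearby sniffers on one channel duplicate each other's work, so the value of a channel to one sniffer depends on where the others are. These overlaps must be learned together with the traffic intensities. Since retuning interrupts reception, the learning should involve few reassignments.

This is a bandit problem with $K^p$ arms. Le, Szepesvári and Zheng [1] use inclusion–exclusion to write the payoff as a linear function of $M=K(2^p-1)$ parameters. Their Theorem 2 bounds the total regret, including switching, by

$$
4M\Delta_{\max}\Big(\max_{\mathbf k:\Delta_{\mathbf k}>0}\frac{M_{\mathbf k}}{\Delta_{\mathbf k}}\Big)^2\rho\log n+M\log_{1+\alpha}\log n+C. \tag{1}
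$$

Here $\Delta_{\mathbf k}$ is the gap of assignment $\mathbf k$, and $M_{\mathbf k}\in[p,2^p-1]$ is the number of parameters it involves. The constants $\rho>1/2$ and $\alpha>0$ are tuning parameters.

In this paper we ask whether the exponential dependence on $p$ is necessary. The answer depends on the feedback. In the model of [1], sniffers report the indices of the users they hear, but the policy retains only which sniffers heard the same user. Within one slot, this loses only the names. Across slots, we show that the names are worth an exponential factor. Table I summarizes the results.

**TABLE I:** Orders of the regret coefficients, for fixed $\alpha$ and fixed switching cost. Lower bounds are for small $\Delta$.

| Result | Coefficient of $\log n$ | Coefficient of $\log\log n$ |
|---|---|---|
| Bound (1) | $K2^pp^2\Delta_{\max}/\Delta^2$ or more | $K2^p$ |
| With indices, upper bound | $Kp^2/\Delta$ | $Kp$ |
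| With indices, lower bound | $Kp^2/\Delta$ if $p\ge2K$ | $Kp/\log(Kp)$ |
| Without indices, upper bound | $Kp^2\min\{(4/3)^p/\Delta,\ p/\Delta^2\}$ | $K$ if $\Delta>p(3/4)^p$, else $K2^p$ |
| Without indices, lower bound | $(5/4)^p/(p\Delta)$ | $2^p/\mathrm{poly}(p,\log K)$ |

The lower bounds on switching apply to policies whose $\log n$ coefficient is within a constant factor of our upper bound.

Section II reviews earlier work and Section III defines the two feedback models. Section IV presents the policies and their guarantees, Section V the lower bounds, and Section VI the open questions. The proofs are in the appendices.

## II. Related Work

Chhetri *et al.* [3] proved that sniffer-channel assignment is NP-hard even when the statistics are known. Arora, Szepesvári and Zheng [2] posed the learning problem and used *spanner arms*, which put all sniffers on one channel. Switching costs were added in [1], the closest work to ours. Other studies trade regret for computation [4] or consider adversarial activity [5]. As in [1], we compete with the exact optimum and do not limit computation.

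For combinatorial semi-bandits with $d$ items and at most $m$ items per action, Kveton *et al.* [6] proved the tight bound $O(dm\log n/\Delta)$. If each pair of a channel and a set of sniffers is an item, this gives sampling regret $K2^p\,\mathrm{poly}(p)\log n/\Delta$. This improves (1) but keeps the base $2$. Sharper bounds exploit covariance [7], [8] or the structure of probabilistic coverage [9], [10]. These methods need to know which items an action contains. If users are the items, that information is the unknown reception graph.

Graves and Lai [12], extending Lai and Robbins [11], characterize the best coefficient of $\log n$ on each instance by an optimization problem. For linear bandits with a known horizon, its value is attainable with few batches [13]. Such characterizations do not say how the value grows with $p$, which is our question.

Sampling in blocks to save switches goes back to [14], and geometric epochs appear in UCB2 [15]. Kim *et al.* [16] obtain gap-free semi-bandit bounds with $O(d\log\log n)$ updates. Jin *et al.* [17] prove a lower bound on the $\log\log n$ scale for unknown horizons. Our switching lower bounds are in the same spirit, but concern the dependence on $p$ and $K$.

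We borrow several ideas:

- From [1] we take the rule that the least sampled component sets the epoch length. The $1/\Delta^2$ branch of Theorem 2 rests on the spanner arms of [2].
- Our first estimator counts each user at the first sniffer that hears it, as in the union estimator of Karp, Luby and Madras [18]. Its bias is a missing mass, a quantity used for bandit exploration in [19].
- Our second estimator uses the Fourier expansion of the OR function [20].
- The lower bounds use the change of measure of [11], perfectly correlated items as in [6], and parity perturbations familiar from approximate inclusion–exclusion [21].

## III. Problem Formulation

### A. Payoff and regret

There are $p\ge2$ sniffers and $K\ge2$ channels. An assignment is a vector $\mathbf k\in[K]^p$, and $S_c(\mathbf k)=\{i:k_i=c\}$. Each user $u$ operates on one channel $c(u)$. Let $U_{ic}(t)$ be the user that sniffer $i$ would hear on channel $c$ in slot $t$, or $0$ if there is none. The arrays $U(t)$ are i.i.d. over time, with arbitrary dependence within a slot.

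The payoff of $\mathbf k$ is the number of distinct users heard:

$$
\sum_{c=1}^K f_c(S_c(\mathbf k)),\qquad f_c(S)=\big|\{U_{ic}(t):i\in S\}\setminus\{0\}\big|.
$$

Let $\mu_{\mathbf k}$ be its mean. As in [1], we assume that the maximizer $\mathbf k^*$ is unique. Put $\Delta_{\mathbf k}=\mu_{\mathbf k^*}-\mu_{\mathbf k}$, and let $\Delta$ and $\Delta_{\max}$ be the smallest and largest positive gaps. Then $\Delta_{\max}\le p$. Also $\Delta\le1$, since moving one sniffer changes the payoff by at most one.

A policy chooses $\mathbf k(t)$ from past observations and does not know the horizon. Its sampling regret, expected number of switches and total regret are

$$
R_n=\mathbb E\sum_{t\le n}\Delta_{\mathbf k(t)},\qquad W_n=\mathbb E\sum_{t<n}\mathbb I\{\mathbf k(t+1)\ne\mathbf k(t)\},\qquad Q_n=R_n+C_{sw}W_n,
$$

where $C_{sw}$ is the cost of one switch.

### B. The graph model

This is the network model of [1]. An unknown finite bipartite graph with edge set $E$ joins each sniffer to the users in its range. User $u$ is active with unknown probability $p_u$, and no sniffer has two simultaneously active neighbors on one channel. We have $U_{ic}(t)=u$ exactly when $u$ is active, $c(u)=c$ and $(i,u)\in E$. The policy observes $(U_{i,k_i}(t))_{i\le p}$.

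Writing $\mathcal N_i(\mathbf k)=\{u:(i,u)\in E,\ c(u)=k_i\}$, we have

$$
\mu_{\mathbf k}=\sum_{u\in\bigcup_i\mathcal N_i(\mathbf k)}p_u. \tag{2}
$$

### C. The anonymous model

Here the law of $U(t)$ is arbitrary, so the set of sniffers that hear a user may be random. The policy observes only the *equality pattern*: which sniffers heard a user, and which of them heard the same one. The analysis in [1] uses only this information.

## IV. UCB-based Policies

### A. Weighted epochs

Both policies maintain a finite set of *components*. A component $z$ has a weight $\omega_z\in(0,1]$ and an associated function of $U(t)$, called its *sample*. Each assignment $\mathbf k$ reveals the samples of a set $\mathcal C(\mathbf k)$ of components. Every slot is credited in advance to at most one component, and only that component's sample is stored. This makes the stored samples of different components independent.

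Fix $\alpha>0$ and define, for $r\ge0$,

$$
\tau_r=(1+\alpha)^r,\qquad N_z(r)=\lceil\omega_z\tau_r\rceil,\qquad L_t=\log\big(12(1+1/\alpha)K^pt^4\big).
$$

Set $N_z(-1)=0$. Each component has a counter $r_z$, initially $-1$, and holds $N_z(r_z)$ samples between epochs. The *level* of $\mathbf k$ is $r(\mathbf k)=\min_{z\in\mathcal C(\mathbf k)}r_z$.

Each policy specifies a constant $v$ and estimates $\hat\mu_{\mathbf k,r}$. The estimate $\hat\mu_{\mathbf k,r}$ uses the first $N_z(r)$ samples of each $z\in\mathcal C(\mathbf k)$. A **UCB step** at time $t$ proceeds as follows.

1. Choose $\mathbf k$ to maximize $\hat\mu_{\mathbf k,r(\mathbf k)}+\sqrt{vL_t/\tau_{r(\mathbf k)}}$. The index is $+\infty$ if $r(\mathbf k)=-1$.
2. Choose $z\in\mathcal C(\mathbf k)$ with $r_z=r(\mathbf k)$.
3. Play $\mathbf k$ for an *epoch* of $N_z(r_z+1)-N_z(r_z)$ slots, credit these slots to $z$, and increment $r_z$.

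An epoch may be empty. Only finitely many consecutive epochs are empty, because $N_z(r)\to\infty$.

### B. A policy for the graph model

The components are the $Kp$ pairs $(i,c)$, each with weight $1$ and sample $U_{ic}(t)$. Let $\mathcal C(\mathbf k)=\{(i,k_i):i\le p\}$ and $v=p/2$.

Given $\mathbf k$ and $r$, put $N=\lceil\tau_r\rceil$. Let $X_{i,1},\dots,X_{i,N}$ be the first $N$ samples of $(i,k_i)$, and let $H_i$ be the set of users among them. Define

$$
\hat\mu_{\mathbf k,r}=\frac1N\sum_{i=1}^p\sum_{s=1}^N\mathbb I\{X_{i,s}\ne0,\ X_{i,s}\notin H_1\cup\dots\cup H_{i-1}\}. \tag{3}
$$

A detection thus counts unless an earlier sniffer is known to hear the same user. An undiscovered overlap can only raise the estimate, so the index stays optimistic without any knowledge of the graph or its size. The policy **ID-UCB** repeats the UCB step with this estimate.

**Theorem 1.** *In the graph model, for every $\alpha>0$ and $n\ge1$, ID-UCB satisfies*

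$$
R_n\le4(1+\alpha)Kp^2\Big(\frac{4L_n}{\Delta}+|E|\Big),\qquad
W_n\le2Kp\Big(\log_{1+\alpha}\frac{8p^2|E|L_n}{\Delta^3}+5+\frac1\alpha\Big).
$$

*In particular, for $n\ge3$ and a constant $C$ independent of $n$,*

$$
Q_n\le\frac{64(1+\alpha)Kp^2}{\Delta}\log n+2C_{sw}Kp\log_{1+\alpha}\log n+C.
$$

*Proof.* The details are in Appendix B. A suboptimal epoch is caused either by sampling noise or by undiscovered edges. Noise costs $O(pL_n/\Delta)$ per component. An edge to a user with activity $p_u$ causes bias of order $p_u$ for about $1/p_u$ samples, so its total cost depends on neither $p_u$ nor $n$. ∎

### C. A policy for the anonymous model

For each channel $c$ and nonempty $J\subseteq[p]$, there is a component $(c,J)$ of weight $3^{-|J|}$. Its sample $O_{c,J}$ is the number of users heard on channel $c$ by an *odd* number of the sniffers in $J$. Let $\mathcal C(\mathbf k)=\{(c,J):\emptyset\ne J\subseteq S_c(\mathbf k)\}$ and $v=2p^2$. If $\bar O_{c,J}(r)$ denotes the mean of the first $N_{(c,J)}(r)$ samples, define

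$$
\hat\mu_{\mathbf k,r}=\sum_c2^{1-|S_c(\mathbf k)|}\sum_{\emptyset\ne J\subseteq S_c(\mathbf k)}\bar O_{c,J}(r). \tag{4}
$$

There are also $K$ *spanner components* of weight $1$. The sample of the $c$th is the equality pattern seen under $(c,\dots,c)$, which determines $f_c(S)$ for every $S$. Let $\bar\mu_{\mathbf k,r}$ be the sum over $c$ of the average of $f_c(S_c(\mathbf k))$ over the first $\lceil\tau_r\rceil$ samples of spanner component $c$.

At a decision time $t$, let $r$ be the smallest spanner counter. Put $\bar w=p\sqrt{L_t/(2\tau_r)}$, with $\bar w=\infty$ if $r=-1$, and let $\epsilon_0=p(3/4)^p$. The policy **Parity-UCB** follows the first applicable rule.

- **(a)** If $r\ge0$ and some $\mathbf k$ has $\bar\mu_{\mathbf k,r}-\bar\mu_{\mathbf k',r}>2\bar w$ for all $\mathbf k'\ne\mathbf k$, play $\mathbf k$ for an uncredited epoch of one slot.
- **(b)** If $4\bar w>\epsilon_0$, choose a spanner component $c$ with counter $r$, and execute step 3 for it with $\mathbf k=(c,\dots,c)$.
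- **(c)** Otherwise, take a UCB step.

**Theorem 2.** *Let $\Gamma=\min\{(4/3)^p,\ p/\Delta\}$. Let $M'=K$ if $\Delta>\epsilon_0$, and $M'=K2^p$ otherwise. In the anonymous model, for every $\alpha>0$ and $n\ge1$, Parity-UCB satisfies*

$$
R_n\le\frac{72(1+\alpha)Kp^2\,\Gamma L_n}{\Delta}+pM'+2(1+\alpha)p,\qquad
W_n\le2M'\Big(\log_{1+\alpha}\frac{32p^2L_n}{\Delta^2}+3\Big).
$$

*Proof.* The details are in Appendix B. The inclusion–exclusion coefficients are $\pm1$, whereas those in (4) decay exponentially. Large sets $J$ therefore need few samples, and their weights sum to less than $K(4/3)^p$. ∎

Since $M_{\mathbf k}\ge p$, the coefficient of $\log n$ in (1) is at least $4\rho(2^p-1)Kp^2\Delta_{\max}/\Delta^2$. For fixed $\alpha$, Theorem 1 reduces it by a factor $\Omega(2^p\Delta_{\max}/\Delta)$ on every graph instance. Theorem 2 reduces it by a factor $\Omega((3/2)^p\Delta_{\max}/\Delta)$ on every instance, using only the feedback used in [1].

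## V. Lower Bounds

A policy, possibly randomized, is *consistent* in a model if $R_n=o(n^\gamma)$ for every $\gamma>0$ on every instance of that model.

**Theorem 3.** *Consider consistent policies in the graph model.*

*(a) If $p\ge2K$ and $0<\Delta\le1/(2Kp^2)$, there is an instance with smallest gap $\Delta$ on which every such policy has*

$$
\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\frac{Kp^2}{256\,\Delta}.
$$

*(b) If $a\ge1$ and $0<\Delta\le1/(2048ap^4)$, there is an instance with smallest gap $\Delta$ on which every such policy with $R_n\le(a/\Delta)\log n$ for all large $n$ has*

$$
\liminf_{n\to\infty}\frac{W_n}{\log\log n}\ge\frac{Kp}{8\log(512ap^2)}.
$$

**Theorem 4.** *Let $1\le m<p$ and $0<\Delta\le\min\{2^{-m-3},1/(2p^2)\}$. In the anonymous model there is an instance with smallest gap $\Delta$ on which every consistent policy has*

$$
\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\frac{4^{-m}}{64}\min\Big\{\binom pm\frac1\Delta,\ \frac1{p^2\Delta^2}\Big\}. \tag{5}
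$$

*If also $R_n\le(a/\Delta)\log n$ for all large $n$, and $\Delta\le4^{-m}/(1024ap^2)$, then*

$$
\liminf_{n\to\infty}\frac{W_n}{\log\log n}\ge\frac{\binom pm}{4\log(512a4^m)}. \tag{6}
$$

*Proof of Theorems 3 and 4.* See Appendix C. ∎

Theorem 4 has three consequences.

1. **The base is at least $5/4$.** We have $\sum_m\binom pm4^{-m}=(5/4)^p$, and for $p\ge4$ a largest term has $1\le m<p$. For this $m$ and small $\Delta$, (5) is at least $(5/4)^p/(64(p+1)\Delta)$.
2. **The exponent $2$ is sharp.** Fix $\varepsilon\in(0,1)$. For large $p$, take $m=\lfloor8^{-1/\varepsilon}p\rfloor$ and $\Delta=1/(p^2\binom pm)$. Then $\Delta^{-\varepsilon}\ge(p/m)^{\varepsilon m}\ge8^m$, so (5) is at least $2^m\Delta^{-2+\varepsilon}/(64p^2)$. Hence, for fixed $K$, no policy has coefficient $e^{o(p)}\Delta^{-2+\varepsilon}$ on all instances.
3. **The switching coefficient has base exactly $2$.** Take $m=\lfloor p/2\rfloor$ and $a=K2^{O(p)}$ in (6), and compare with Theorem 2.

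The instances of Theorem 4 can be realized with a fixed graph and hidden indices. They can also be realized with visible indices and random reception. Theorem 1 therefore needs both assumptions of the graph model.

## VI. Conclusion and Future Work

When sniffers identify users and the reception graph is fixed, the worst-case coefficient of $\log n$ is $\Theta(Kp^2/\Delta)$ for $p\ge2K$ and small $\Delta$. It is attained with $O(Kp\log\log n)$ switches. Without user indices, a coefficient proportional to $1/\Delta$ must be exponential in $p$, but its base is smaller than $2$.

We have not determined that base, only that it lies in $[5/4,4/3]$. The optimal order in the graph model for $K>p/2$ also remains open. Finally, our policies maximize an index over all assignments, and it would be useful to combine the estimators with approximation algorithms.

## Appendix A: Tail Probability Bounds

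A slot is credited before it is observed, $U(t)$ is independent of the past, and decisions depend only on stored samples. We may therefore give each component an infinite i.i.d. sequence of samples, independent across components, which the policy reads in order [22, Sec. 4.6]. All estimates are then defined for all $r\ge0$.

We use the Hoeffding–Azuma inequality [23] in the following form. If adapted variables $Y_j$ take values in fixed intervals of lengths $\ell_j$, then

$$
\mathbb P\Big(\Big|\sum_j\big(Y_j-\mathbb E[Y_j\mid\mathcal F_{j-1}]\big)\Big|>w\Big)\le2\exp\Big(-\frac{2w^2}{\sum_j\ell_j^2}\Big). \tag{7}
$$

**Lemma 5.** *In the graph model, let*

$$
b_r=p\sum_{(i,u)\in E}p_u\,\mathbb I\{u\text{ is not among the first }\lceil\tau_r\rceil\text{ samples of }(i,c(u))\}.
$$

*Fix $\mathbf k$, $r\ge0$ and $x>0$, and put $w=\sqrt{px/(2\tau_r)}$. With probability at least $1-2e^{-x}$, the estimate (3) satisfies*

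$$
\mu_{\mathbf k}-w\le\hat\mu_{\mathbf k,r}\le\mu_{\mathbf k}+w+b_r. \tag{8}
$$

*Moreover, $\mathbb E b_r\le p\sum_{(i,u)\in E}p_ue^{-p_u\tau_r}$.*

*Proof.* Reveal the $X_{i,s}$ in lexicographic order of $(i,s)$. The sets $H_1,\dots,H_{i-1}$ are then known before $X_{i,s}$ is revealed. The conditional means of the terms of (3) sum to

$$
\tilde\mu=\sum_{i=1}^p\ \sum_{u\in\mathcal N_i(\mathbf k)\setminus(H_1\cup\dots\cup H_{i-1})}p_u.
$$

There are $pN$ terms, each in $[0,1/N]$, and $N\ge\tau_r$. By (7), $|\hat\mu_{\mathbf k,r}-\tilde\mu|\le w$ with probability at least $1-2e^{-x}$.

Take a user $u$ counted in (2), and let $j$ be the first sniffer with $u\in\mathcal N_j(\mathbf k)$. Since $H_i\subseteq\mathcal N_i(\mathbf k)$ for every $i$, this user is counted in $\tilde\mu$ at $j$. It is counted again only if $u\notin H_j$, and then fewer than $p$ further times. Hence $\mu_{\mathbf k}\le\tilde\mu\le\mu_{\mathbf k}+b_r$, which proves (8).

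Finally, each indicator in $b_r$ has mean $(1-p_u)^N\le e^{-p_u\tau_r}$. ∎

**Lemma 6.** *In the anonymous model, fix $\mathbf k$, $r\ge0$ and $x>0$. Each of the following holds with probability at least $1-2e^{-x}$:*

$$
|\hat\mu_{\mathbf k,r}-\mu_{\mathbf k}|\le\sqrt{2p^2x/\tau_r},\qquad|\bar\mu_{\mathbf k,r}-\mu_{\mathbf k}|\le p\sqrt{x/(2\tau_r)}.
$$

*Proof.* Let $B$ be the set of sniffers that would hear a given user. If $B\cap S\ne\emptyset$, exactly half of the subsets of $S$ meet $B$ in an odd number of elements. Otherwise none does. Summing over users gives

$$
f_c(S)=2^{1-|S|}\sum_{\emptyset\ne J\subseteq S}O_{c,J},
$$

so (4) is unbiased.

The estimate (4) is a weighted sum of independent samples, and $0\le O_{c,J}\le|J|$. With $s_c=|S_c(\mathbf k)|$, the squared ranges of its terms sum to at most

$$
\sum_c\sum_{\emptyset\ne J\subseteq S_c(\mathbf k)}\frac{4^{1-s_c}|J|^2}{3^{-|J|}\tau_r}
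\le\frac4{\tau_r}\sum_cs_c^2\,4^{-s_c}(1+3)^{s_c}\le\frac{4p^2}{\tau_r}.
$$

The estimate $\bar\mu_{\mathbf k,r}$ is also unbiased, and its squared ranges sum to at most $\sum_cs_c^2/\tau_r\le p^2/\tau_r$. Both claims follow from (7). ∎

## Appendix B: Proofs of Theorems 1 and 2

We count nonempty epochs that start by time $n$ and play a suboptimal assignment. Since $\mathbf k^*$ is unique, every switch is at an endpoint of such an epoch. Thus $W_n$ is at most twice their expected number. In the anonymous model, set $b_r=0$.

### A. Bounds common to both policies

Call time $t$ *good* if the inequalities of the relevant lemma hold with $x=L_t$, for all $\mathbf k$ and all $r\ge0$ with $\tau_r\le3t$. This covers every estimate used at time $t$. Indeed, every assignment has a component of weight at least $1/3$, spanner components have weight $1$, and no component holds more than $t-1$ samples.

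Since $\tau_r\ge1+\alpha r$, there are at most $3t(1+1/\alpha)$ such values of $r$. By a union bound, time $t$ is bad with probability at most

$$
4K^p\cdot3t(1+1/\alpha)e^{-L_t}=t^{-3}.
$$

**Bad epochs.** At most one nonempty epoch starts at time $t$. Its length is at most $(1+\alpha)t$, because $N_z(r+1)-N_z(r)\le\alpha N_z(r)+1$. Epochs starting at bad times therefore have expected regret at most $\sum_tt^{-3}(1+\alpha)tp\le2(1+\alpha)p$. Their expected number is at most $2$.

**Initial epochs.** A component has at most one epoch with counter $-1$. It lasts one slot and costs at most $p$.

Now consider a UCB step at a good time $t\le n$ that chooses a suboptimal $\mathbf k$ at level $r\ge0$. Put $w_r=\sqrt{vL_n/\tau_r}$. The index of $\mathbf k^*$ is at least $\mu_{\mathbf k^*}$, and that of $\mathbf k$ is at most $\mu_{\mathbf k}+2w_r+b_r$. Hence

$$
\Delta_{\mathbf k}\le2w_r+b_r.
$$

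Call the epoch a *noise epoch* if $\Delta_{\mathbf k}\le4w_r$, and a *bias epoch* otherwise. In a bias epoch, $\Delta_{\mathbf k}<2b_r$. Each component has at most one epoch at each level.

**Noise epochs.** A noise epoch has $\tau_r\le16vL_n/\Delta^2$. The number credited to a component $z$ is therefore at most

$$
1+\log_{1+\alpha}(16vL_n/\Delta^2). \tag{9}
$$

If the $j$th sample of $z$ is collected at level $r\ge0$, then $2\le j\le N_z(r+1)$, and so

$$
\tau_r>\frac{j-1}{(1+\alpha)\omega_z}. \tag{10}
$$

Let $A_z=16(1+\alpha)\omega_zvL_n$. If this slot lies in a noise epoch, its gap is at most $\sqrt{A_z/(j-1)}$, which forces $j-1\le A_z/\Delta^2$. The regret of the noise epochs of $z$ is thus at most

$$
\sum_{1\le i\le A_z/\Delta^2}\sqrt{A_z/i}\le\frac{2A_z}{\Delta}=\frac{32(1+\alpha)\omega_zvL_n}{\Delta}. \tag{11}
$$

### B. Proof of Theorem 1

It remains to bound the bias epochs. All weights are $1$, so write $N(r)=\lceil\tau_r\rceil$. By (10), every user with $p_u>0$ satisfies

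$$
\sum_{r\ge0}\big(N(r+1)-N(r)\big)p_ue^{-p_u\tau_r}\le\sum_{j\ge2}p_ue^{-p_u(j-1)/(1+\alpha)}\le1+\alpha.
$$

By Lemma 5, the expected regret of all bias epochs is at most

$$
2Kp\sum_{r\ge0}\big(N(r+1)-N(r)\big)\mathbb Eb_r\le2(1+\alpha)Kp^2|E|.
$$

Adding the noise, initial and bad epochs, with $v=p/2$, gives

$$
R_n\le\frac{16(1+\alpha)Kp^2L_n}{\Delta}+2(1+\alpha)Kp^2|E|+Kp^2+2(1+\alpha)p.
$$

Uniqueness of the optimum implies $|E|\ge1$, and the stated bound on $R_n$ follows.

For the switches, note that a bias epoch at level $r$ requires $b_r>\Delta/2$. Lemma 5 gives $\mathbb Eb_r\le p|E|/(e\tau_r)$. By Markov's inequality, this event has probability at most $\min\{1,y/\tau_r\}$, where $y=p|E|/\Delta\ge1$. Summing over $r$, each component has at most $\log_{1+\alpha}y+2+1/\alpha$ bias epochs in expectation. Together with (9) and the initial and bad epochs, this yields

$$
W_n\le2Kp\Big(\log_{1+\alpha}\frac{8pL_n\,y}{\Delta^2}+4+\frac1\alpha\Big)+4.
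$$

The stated bound follows because $4\le2Kp$. The bound on $Q_n$ follows because $L_n-4\log n$ does not depend on $n$. ∎

### C. Proof of Theorem 2

At a good time, rule (a) can play only $\mathbf k^*$, and it applies whenever $4\bar w<\Delta$. Put $D=\max\{\Delta,\epsilon_0\}$, so that $\Gamma=p/D$. At good times, rule (b) is therefore used only if $4\bar w\ge D$. Rule (c) is used only if $\Delta\le4\bar w\le\epsilon_0$.

An epoch of rule (b) at a good time and level $r\ge0$ has $\tau_r\le8p^2L_n/D^2$. Each spanner component has at most $1+\log_{1+\alpha}(8p^2L_n/\Delta^2)$ such epochs. By (10), they contain at most $8(1+\alpha)p^2L_n/D^2$ slots. Over all $K$ spanner components, their regret is at most

$$
8(1+\alpha)Kp^3L_n/D^2\le8(1+\alpha)Kp^2\Gamma L_n/\Delta.
$$

Rule (c) occurs at good times only if $\Delta\le\epsilon_0$, in which case $\Gamma=(4/3)^p$. There are no bias epochs. The weights of the components $(c,J)$ sum to less than $K(4/3)^p$. By (11) with $v=2p^2$, their noise epochs cost at most $64(1+\alpha)Kp^2\Gamma L_n/\Delta$.

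At most $M'$ components are used at good times. Each has at most one initial epoch and at most $1+\log_{1+\alpha}(32p^2L_n/\Delta^2)$ other suboptimal epochs at good times. Adding the initial and bad epochs, and using $4\le2M'$, proves both bounds. ∎

## Appendix C: Proofs of Theorems 3 and 4

All instances below have finitely many possible observations and independent channels.

**Lemma 7.** *Let $\nu$ be an instance with smallest gap $\Delta$. Let $\mathcal A_0,\mathcal A_1,\dots,\mathcal A_q$, with $q\ge1$, be disjoint sets of suboptimal assignments, where all gaps in $\mathcal A_0$ are at least $\eta$. Suppose that for each $j\ge1$ there is an instance $\nu_j$ with two properties:*

- *The optimum $\mathbf k^*$ of $\nu$ is suboptimal in $\nu_j$.*
- *The Kullback–Leibler divergence from the one-slot observation law under $\nu$ to that under $\nu_j$ is at most $\kappa$ on $\mathcal A_0\cup\mathcal A_j$, and is zero elsewhere.*

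*Then, on $\nu$, every consistent policy satisfies the following.*

*(i) $\liminf R_n/\log n\ge\min\{q\Delta,\eta\}/\kappa$.*

*(ii) If $R_n\le A\log n$ for all large $n$, where $A\le\eta/(16\kappa)$, then $\liminf W_n/\log\log n\ge q/(2\log\Lambda)$, where $\Lambda=16A\kappa/\Delta$.*

*Proof.* Let $T_j(n)$ count the plays in $\mathcal A_j$ up to time $n$. We first show that, for $j\ge1$ and $0<\gamma<1$,

$$
\mathbb P_\nu\big(T_0(n)+T_j(n)\le\gamma\kappa^{-1}\log n\big)\to0. \tag{12}
$$

Fix $\gamma'\in(\gamma,1)$, and let $\ell_n$ be the log-likelihood ratio of $\nu$ to $\nu_j$ after $n$ slots. Under $\nu$, its compensator is at most $\kappa(T_0(n)+T_j(n))$. Its martingale part has bounded increments, which vanish outside $\mathcal A_0\cup\mathcal A_j$. Stop this martingale after $\lfloor\gamma\kappa^{-1}\log n\rfloor$ plays in that set. By Chebyshev's inequality, the event in (12) and the event $\ell_n>\gamma'\log n$ occur together with probability $O(1/\log n)$.

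Let $F_n$ be the event that $\mathbf k^*$ is played at least $n/2$ times. Consistency and Markov's inequality give $\mathbb P_\nu(F_n)\to1$ and

$$
\mathbb P_\nu(F_n,\ \ell_n\le\gamma'\log n)\le n^{\gamma'}\mathbb P_{\nu_j}(F_n)\to0.
$$

This proves (12). Part (i) follows by letting $\gamma\uparrow1$, since

$$
R_n\ge\eta\,\mathbb ET_0(n)+\Delta\sum_{j=1}^q\mathbb ET_j(n)\ge\min\{\Delta,\eta/q\}\sum_{j=1}^q\mathbb E[T_0(n)+T_j(n)].
$$

For (ii), part (i) and $A<\eta/\kappa$ imply $A\ge q\Delta/\kappa$, so $\Lambda\ge16$. Let $n_s=\lceil\exp(\Lambda^s)\rceil$ and $h_s=\Lambda^s/(4\kappa)$. As $s\to\infty$, Markov's inequality gives

$$
\mathbb P_\nu(T_0(n_s)\ge h_s)\le\tfrac14+o(1),\qquad\mathbb P_\nu(T_j(n_{s-1})\ge h_s)\le\tfrac14+o(1).
$$

By (12), $T_0(n_s)+T_j(n_s)>2h_s$ with probability $1-o(1)$. Hence $\mathcal A_j$ is played in the window $(n_{s-1},n_s]$ with probability at least $1/2-o(1)$.

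By consistency, $\mathbf k^*$ is also played in this window with probability $1-o(1)$. The window thus contains at least $q/2-o(1)$ switches in expectation. There are $\log\log n/\log\Lambda-O(1)$ complete windows before time $n$, which proves (ii). ∎

Below, a *private user* is heard by exactly one sniffer, a *pair user* is heard by exactly two, and $\beta=1/(2p^2)$.

### A. Proof of Theorem 3(a)

Call sniffers $1,\dots,K-1$ *blockers*, and call the other $d=p-K+1>p/2$ sniffers the *group*. Two distinct sniffers *conflict* unless both belong to the group. On each channel $c$, exactly one of the following occurs in a slot:

- The pair user of one conflicting pair is active, with probability $\beta$ for each pair.
- The private users of all group members are active together, with probability $1/4$.
- If $c<K$, the private user of blocker $c$ is active, with probability $\Delta$.
- The channel is silent. This has probability at least $1/2-\Delta$.

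A conflicting pair earns $2\beta$ from its pair users if its members are on different channels, and $\beta$ otherwise. Therefore

$$
\mu_{\mathbf k}=\text{const}-\beta\cdot\#\{\text{conflicting pairs sharing a channel}\}+\Delta\cdot\#\{c<K:k_c=c\}.
$$

In a conflict-free assignment, the blockers occupy $K-1$ distinct channels and the whole group occupies the remaining one. The unique optimum puts each blocker $c$ on channel $c$ and the group on channel $K$. Exchanging the group with one blocker costs exactly $\Delta$. Since $\Delta<\beta$, this is the smallest gap.

Let $\mathcal A_0$ consist of the assignments with a conflict, so that $\eta=\beta$. For $1\le j<K$, let $\mathcal A_j$ consist of the conflict-free assignments with the group on channel $j$.

To obtain $\nu_j$, move probability $x=2\Delta/d$ from silence to the group event on channel $j$. Exchanging the group with blocker $j$ now gains $\Delta$ over $\mathbf k^*$. Every other assignment gains at most $\max\{0,2\Delta-\beta\}<\Delta$, so the exchange is uniquely optimal.

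Only assignments with a group member on channel $j$ can detect the change, and they lie in $\mathcal A_0\cup\mathcal A_j$. Both altered probabilities are at least $1/4$ under $\nu_j$. Bounding the divergence by $\chi^2$, it is at most $8x^2\le128\Delta^2/p^2=:\kappa$.

Since $(K-1)\Delta\le\beta$, Lemma 7(i) gives the lower bound $(K-1)p^2/(128\Delta)\ge Kp^2/(256\Delta)$. ∎

### B. Proof of Theorem 3(b)

On channel $K$, every pair of sniffers has a pair user. These users are active on disjoint events of probability $\beta$. On every other channel, each sniffer has a private user, independently active with probability $\beta/2$.

If $l$ sniffers are away from channel $K$, the mean payoff is a constant plus $\beta\big(l/2-\binom l2\big)$. The $p(K-1)$ *candidate* assignments with $l=1$ tie. They exceed all other assignments by at least $\eta=\beta/2$.

Obtain $\nu$ by raising the activity probability of one private user by $\Delta$. The corresponding candidate is uniquely optimal, and the smallest gap is $\Delta$. The other candidates form $q=p(K-1)-1\ge Kp/4$ singleton sets $\mathcal A_j$. The non-candidates form $\mathcal A_0$ and have gaps at least $\eta$.

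For $\nu_j$, also raise the activity probability of the private user of candidate $j$ by $2\Delta$. Since $\Delta<\eta$, this candidate becomes uniquely optimal. The divergence vanishes outside $\mathcal A_0\cup\mathcal A_j$ and is at most $8\Delta^2/(\beta/2)=32p^2\Delta^2=:\kappa$.

The hypothesis on $\Delta$ says that $A=a/\Delta\le\eta/(16\kappa)$. Lemma 7(ii) applies with $\Lambda=512ap^2$ and gives the claim. ∎

### C. Proof of Theorem 4

On channel 1, each slot carries one transmission, heard by a random and possibly empty set $B$ of sniffers. With probability $1/2$, $B=\{I,I'\}$ for independent uniform $I,I'\in[p]$. Otherwise $B$ has law

$$
P(B)=2^{-p}\Big(1-\sum_{|S|=m}\epsilon_S(-1)^{|B\cap S|}\Big),\qquad\epsilon_S\ge0,\quad\sum_S\epsilon_S\le\tfrac34.
$$

Sniffers in a set $T$ observe only $B\cap T$. This can be realized by one user for each nonempty $B$, with indices hidden, or by a single user with random reception.

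Summing over the coordinates outside $T$ shows that the law of $B\cap T$ depends on $\epsilon_S$ only if $S\subseteq T$. It also gives

$$
\mathbb P(B\cap T\ne\emptyset)=g(|T|)+2^{-|T|-1}\sum_{S\subseteq T}\epsilon_S,\qquad g(s)=1-2^{-s-1}-\tfrac12(1-s/p)^2. \tag{13}
$$

Let $\eta=1/(2p^2)$. The increments of $g$ are

$$
d_s=g(s)-g(s-1)=2^{-s-1}+\frac{2(p-s)+1}{2p^2},\qquad1\le s\le p.
$$

They lie in $[\eta,1]$ and satisfy $d_s-d_{s+1}\ge2\eta$.

On channel 2, give each sniffer a private user, independently active with probability $\lambda=(d_m+d_{m+1})/2$. Any further channels are silent. For each $m$-set $S$, the *candidate* $S$ puts $S$ on channel 1 and all other sniffers on channel 2.

When every $\epsilon_S$ is zero, the mean payoff is $g(|S_1(\mathbf k)|)+\lambda|S_2(\mathbf k)|$. We have $d_m-\lambda\ge\eta$, $\lambda-d_{m+1}\ge\eta$ and $\lambda\ge\eta$. The candidates therefore tie, and they exceed all other assignments by at least $\eta$.

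Put $\epsilon=2^{m+1}\Delta\le1/4$. In $\nu$, set $\epsilon_{S_0}=\epsilon$ for one $m$-set $S_0$, and set the other coefficients to zero. By (13), candidate $S_0$ gains $\Delta$, the other candidates gain nothing, and no assignment gains more than $\Delta$. Thus $S_0$ is uniquely optimal and the smallest gap is $\Delta$.

The other candidates form $q=\binom pm-1\ge\frac12\binom pm$ singleton sets. The non-candidates form $\mathcal A_0$ and have gaps at least $\eta$.

For $S\ne S_0$, obtain $\nu_S$ by also setting $\epsilon_S=2\epsilon$. Candidate $S$ then gains $2\Delta$. No assignment gains more, because a set containing both $S$ and $S_0$ has at least $m+1$ elements. Hence $S$ is uniquely optimal in $\nu_S$.

Only candidate $S$ and members of $\mathcal A_0$ can detect the change. By joint convexity of the divergence and the $\chi^2$ bound, the divergence is at most

$$
\frac12\cdot\frac{(2\epsilon)^2}{1/4}=32\cdot4^m\Delta^2=:\kappa.
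$$

Lemma 7(i) gives (5). Under the additional hypothesis, $A=a/\Delta\le\eta/(16\kappa)$, and Lemma 7(ii) with $\Lambda=512a4^m$ gives (6). ∎
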